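# When randomly initialised K-SVD finds almost all atoms without extra atoms or replacement

Claude

*Autonomous unpublished manuscript*

***Abstract*—This paper studies the first iteration of K-SVD, started from exactly $K$ random atoms, where $K$ is the size of the incoherent generating dictionary. The signals are noiseless and normalised, and all their coefficients but one can be small at the same time, as happens for Gaussian or uniform coefficients. We assume that the sparsity level used by the algorithm is a sufficiently large constant and let $K\to\infty$. Then one iteration on $K\operatorname{polylog}K$ signals finds, on average, all but an arbitrarily small fraction of the generating atoms, both with OMP and with Thresholding. The reason is that K-SVD updates its atoms one after the other. With parallel updates the fraction is at most $1-1/e$, up to an arbitrarily small error.**

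***Index Terms*—dictionary learning; K-SVD; random initialisation; Orthogonal Matching Pursuit; Thresholding; average case analysis**

## I. Introduction

Dictionary learning asks for unit vectors $\psi_1,\dots,\psi_K\in\mathbb R^d$, called atoms, such that each of the given signals $y_1,\dots,y_N$ is close to a combination of at most $S$ of them. One of the best known algorithms for this task is K-SVD [1].

An iteration of K-SVD first assigns to each $y_n$ a support $J_n$ of size $S$, together with the least squares coefficients $x_{kn}$, $k\in J_n$. Thresholding takes the $S$ atoms with the largest $|\langle\psi_k,y_n\rangle|$. Orthogonal Matching Pursuit (OMP) adds, $S$ times in succession, the atom most correlated with the current least squares residual. Then, with $U_k=\{n:k\in J_n\}$ and for $k=1,\dots,K$ in turn, the algorithm

$$
\begin{aligned}
\text{forms}\quad &E_k=\Big(y_n-\sum_{j\in J_n\setminus\{k\}}\psi_jx_{jn}\Big)_{n\in U_k},\\
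\text{sets}\quad &\psi_k\leftarrow\text{a leading left singular vector of }E_k,\qquad (x_{kn})_{n\in U_k}\leftarrow E_k^\top\psi_k .
\end{aligned}\tag{1}
$$

Each $E_k$ uses the atoms and coefficients that have already been updated. The *parallel* variant forms all $E_k$ before any update, and is reported in [1] to perform worse.

Pali, Ruetz and Schnass [2] compared OMP and Thresholding when the input dictionary is a perturbation of the generating one. Their last experiment leaves the range of their theory. It starts from a completely random dictionary, and Thresholding still leads to almost all generating atoms. Recovery rates of 90 to 100% are common in such experiments [3]. This needs an explanation, since $K$ atoms that each moved to an independently chosen generating atom would cover only about $1-1/e\approx63\%$ of the dictionary.

The available theory does not provide one. The guarantees for MOD, online dictionary learning and related schemes need an initialisation that is already matched to the generating dictionary [4]–[6]. For K-SVD, local identifiability of the underlying criterion is known [7]. Global guarantees for overcomplete dictionaries concern algorithms designed for that purpose [8]–[10].

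Two results on random initialisation are closer. Chen et al. [11] prove recovery by a sufficiently wide sparse autoencoder. Christie et al. [12] consider orthonormal atoms and the complete set of binary sparse signals. They show that a single-atom iteration converges to the generating atom with the largest initial correlation, and collect the dictionary from about $K\log K$ independent runs. Both use many more candidates than there are generating atoms.

**Contribution:** We prove that the unmodified iteration (1), started from exactly $K$ random atoms, finds almost all generating atoms. There are no restarts, no pruning and no replacement. The result is asymptotic in $K$ and needs an incoherent dictionary, noiseless signals, a large constant $S$ and the coefficient condition (3) below. It needs no bound on the norm or redundancy of the dictionary. In the same setting the parallel variant does not get beyond $1-1/e$. To our knowledge this is the first recovery guarantee for K-SVD of the exact size from a random start.

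## II. Notation and setting

Let $\Phi=(\phi_1,\dots,\phi_K)\in\mathbb R^{d\times K}$ have unit columns and coherence $\mu=\max_{i\ne j}|\langle\phi_i,\phi_j\rangle|$. We write $P(\Phi_B)$ for the projection onto the span of the atoms indexed by $B$, $\|\cdot\|$ for the Euclidean or operator norm, and $Z$ for a standard normal variable.

We let $K\to\infty$. Only $d$, $\Phi$ and $N$ depend on $K$. A quantity is *polylog* if it is $O((\log K)^j)$ for some $j$, and *negligible* if it is $o((\log K)^{-j})$ for every $j$. The symbol $\xi$ stands for any negligible quantity.

We will assume that $\mu$ is negligible. Then any polylog many atoms have a Gram matrix within $\xi$ of the identity. By the Welch bound, $1/d$ is negligible too.

**Definition 1** (Signal model)**.** *The signals are independent and of the form*

$$y_n=\sum_{r=1}^S\sigma_{n,r}\,c_{n,r}\,\phi_{p_n(r)},\tag{2}$$

*where $p_n$, $\sigma_n$, $c_n$ are independent, $p_n$ is a uniformly random injection into $\{1,\dots,K\}$, and $\sigma_n$ is a Rademacher sequence. The vector $c_n$ follows a fixed law on $\{c_1\ge\dots\ge c_S\ge0,\ \|c\|=1\}$. This law has exponent $\kappa>0$, meaning that for some $A>0$*

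$$\mathbb P(1-c_1^2\le x)=(A+o(1))\,x^\kappa\qquad\text{as }x\downarrow0 .\tag{3}$$

This is the noiseless model of [2] with random magnitudes. Zero entries are allowed, so the signals may be sparser than $S$. After normalisation and sorting, the following satisfy (3).

- Take $s\ge2$ independent centred Gaussian, uniform or Laplace coefficients, and any $S\ge s$. Then $\kappa=(s-1)/2$.
- Take $c_r\propto\alpha^r$ for $r\le S$, with $\alpha$ uniform on $[0,1]$. Then $\kappa=1/2$ for every $S\ge2$.
- Take $S$ independent Cauchy coefficients. Then $\kappa=1/2$ for every $S\ge3$.

In (1), ties between singular vectors are resolved by any fixed rule that depends only on $E_k$. An atom with $U_k=\emptyset$ is left unchanged. We denote the output of the iteration by $\psi_k^+$ and $x^+_{kn}$, and measure success by the fraction of atoms found,

$$F_\theta=\frac1K\,\#\Big\{i:\ \max_k|\langle\phi_i,\psi_k^+\rangle|\ge1-\theta\Big\}.$$

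The experiments in [2] use $\theta=0.01$.

## III. Main results

**Theorem 1.** *For all $\kappa>0$ and $\theta\in(0,1/10)$ there is $S_0=S_0(\kappa,\theta)$ such that the following holds for every fixed $S\ge S_0$. Let $\mu(\Phi)$ be negligible and let the signals follow Definition 1 with exponent $\kappa$. Let $N/K$ be polylog and at least $(\log K)^{\kappa+2}$. Draw $K$ initial atoms independently and uniformly from the sphere, and run one iteration at sparsity level $S$, using either OMP or Thresholding.*

**K-SVD:** *With the sequential updates (1),*
$$\liminf_{K\to\infty}\mathbb E F_\theta\ge1-\theta .$$

**Parallel variant:** *With parallel updates,*
$$\limsup_{K\to\infty}\mathbb E F_\theta\le1-1/e+\theta .$$

Since $S_0$ depends on the coefficient law only through $\kappa$, the last two examples of Section II are covered at their true sparsity level. In the first example, the algorithm uses a constant $S$ that may exceed the true sparsity $s$.

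We prove the first statement here and the second in Section IV. The plan is as follows. Signals that are almost equal to $\pm\phi_i$ are all assigned to the same few initial atoms, so one update can remove their energy for all later atoms. We show that most updates still have such an untouched group available. Therefore the iteration removes almost all the energy of these signals. Finally, this is only possible if most $\phi_i$ have been found.

Fix a small $\varepsilon>0$. We choose $\Delta=\Delta(\varepsilon)\le\varepsilon/5$ in Lemma 3, then take $S$ large in terms of $\kappa$ and $\varepsilon$, and finally let $K\to\infty$. All statements are meant for large $K$. The constants $C,c>0$ depend at most on $\kappa$ and $\varepsilon$.

### A. Sparse approximation in a random dictionary

Write $\psi_k=g_k/\|g_k\|$ with independent standard Gaussian vectors $g_k$. Define $T\sim\sqrt{2\log K}$ by $K\,\mathbb P(|Z|\ge T)=S$, and set

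$$h(t)=\tfrac12(t^2-T^2),\qquad u_{ki}=h(\langle g_k,\phi_i\rangle),\qquad s_{kn}=h(\langle g_k,y_n\rangle).$$

Let $\tau_{kn}$ be the $S$-th largest of the scores $s_{jn}$, $j\ne k$. By the usual bounds on the Mills ratio, $G(x)=K\,\mathbb P(h(Z)\ge x)$ converges to $Se^{-x}$ and satisfies

$$G(x)\le Se^{-x}\quad(x\ge0),\qquad Se^{-x}\le G(x)\le CS(1+|x|)e^{-x}\quad(-T^2/2\le x\le0).\tag{4}$$

We call $i(n)=p_n(1)$ the leading index of $y_n$ and $\ell_n=\sigma_{n,1}c_{n,1}\phi_{i(n)}$ its leading term. The signals with $i(n)=i$ form *group $i$*.

**Lemma 1.** *There is an event $\mathcal G$, invariant under permutations of the $g_k$ and with $\mathbb P(\mathcal G^c)$ negligible, on which all initial coefficients $x_{kn}$ are negligible and*

$$s_{kn}>\tau_{kn}+\xi\ \Longrightarrow\ k\in J_n\ \Longrightarrow\ s_{kn}\ge\tau_{kn}-\xi\ge-3\log\log K.\tag{5}$$

*Call $k$ regular if $|U_k|\le L$ and the non-leading atoms of the signals in $U_k$ are all distinct. For a suitable polylog $L$ we have $\mathbb E\sum_{k\text{ irregular}}|U_k|=o(K)$.*

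*Proof.* Except with negligible probability, all $|\langle g_k,y_n\rangle|$, all $|\langle g_j,\psi_k\rangle|$ with $j\neq k$, and all $\big|\|g_k\|-\sqrt d\big|$ are at most $\log K$. Then the least squares coefficients on any $J$ with $|J|\le S$ are $O(\log K/\sqrt d)$. For $k\notin J$ this gives

$$\sqrt d\,|\langle\psi_k,y_n-P(\Psi_J)y_n\rangle|=|\langle g_k,y_n\rangle|+\xi .$$

So for both algorithms $s_{kn}\ge s_{jn}-\xi$ whenever $k\in J_n$ and $j\notin J_n$, which proves the two implications. The number of $j$ with $s_{jn}\ge-2\log\log K$ is binomial with mean at least $\log^2K$. Chernoff's bound gives the last inequality in (5).

Suppose $j$ signals have pairwise inner products at most $r$ in modulus, with $j$ fixed. The Gaussian tail bound, applied to their $2^j$ signed sums, yields

$$\mathbb P\big(s_{kn}\ge-3\log\log K\text{ for all }j\text{ signals}\big)\le\text{polylog}\cdot K^{-j/(1+(j-1)r)}.\tag{6}$$

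Let $V_k=\{n:s_{kn}\ge-3\log\log K\}$, which contains $U_k$ on $\mathcal G$. On average a signal shares atoms with polylog many others. Hence (6) shows that $\mathbb E|V_k|^2$ is polylog, and we take $L=\log K\cdot\mathbb E|V_k|^2$.

On average, $K\cdot$polylog pairs of signals share exactly one atom which is non-leading in both. For these pairs $r\le1/2+\xi$. Only polylog many pairs share two or more atoms. By (6), $V_k$ contains a pair of either kind with probability at most $K^{-1/4}$. The last claim now follows from the choice of $L$ and the Cauchy–Schwarz inequality. □

From now on we work on $\mathcal G$, and expectations include its indicator. At any moment of the iteration, let $a_n=\sum\psi_j^+x_{jn}^+$, summed over those $j\in J_n$ that have already been updated. For regular $k$, the vectors $y_n-\ell_n$, $n\in U_k$, are orthogonal up to $\xi$. Since the initial coefficients are negligible,

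$$E_k=(\ell_n-a_n)_{n\in U_k}+\Xi_k,\qquad\|\Xi_k\|\le2 .\tag{7}$$

For every $k$ and $n\in U_k$ we have $x_{kn}^+=\langle\psi_k^+,y_n-a_n\rangle+\xi$. So the update lowers $\|y_n-a_n\|^2$ by $(x_{kn}^+)^2+\xi$. In particular $\|a_n\|\le3$ throughout, and the final residual $r_n=y_n-a_n$ satisfies

$$\sum_{k\in J_n}(x_{kn}^+)^2=1-\|r_n\|^2+\xi,\qquad\sum_{k\in J_n}(x_{kn}^+)^2\le4\sum_{k\in J_n}\langle\psi_k^+,y_n\rangle^2+\xi .\tag{8}$$

The inequality follows from $\|y_n\|^2-\|r_n\|^2\le2\langle y_n,a_n\rangle$ and Cauchy–Schwarz.

### B. The energy that an atom receives from a group

Set

$$v_n=\tfrac12T^2(1-c_{n,1}^2),\qquad m=\tfrac NK\,\mathbb P(v_n\le1),\qquad M=m(\log S)^\kappa .$$

Our assumptions give $m/\log K\to\infty$. We call $y_n$ *nearly pure* if $v_n\le\log S$. Except with negligible probability, every group contains $(1+o(1))M$ such signals. Let

$$W_{ki}=\sum_{n\in U_k,\ i(n)=i}c_{n,1}^2 ,$$

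and let $W'_{ki}$ be the part of this sum that comes from signals which are not nearly pure. We will compare $W_{ki}/m$ with $w(u_{ki})$, where

$$w(u)=\int_0^\infty\mathbb P\big(u-v+\sqrt{2v}\,Z\ge0\big)\,\kappa v^{\kappa-1}\,dv .$$

This function is increasing, and $w(u)/u^\kappa\to1$ as $u\to\infty$. With $f(u)=\min\{e^u,1\}$ we have

$$w(u)\le Cf(u)(1+|u|)^\kappa,\qquad w'(u)\ge cf(u)(1+|u|)^{\kappa-3/2}.\tag{9}$$

For the first bound, the probability is at most $\min\{1,e^u,e^{u/2-v/4}\}$. For the second, differentiate and keep only $v\in[|u|+1,|u|+2]$. For $u\le0$ the Mills inequality also gives $w'\ge w/2$. Hence, with $\delta=(\log S)^{-2}$,

$$w(u-\Delta)\le(1-\delta)\,w(u)\qquad\text{for all }u\le2\log S.\tag{10}$$

We call the pair $(k,i)$ *accurate down to $-U$* if $u_{ki}\le2\log S$ and

$$w(u_{ki}-2\Delta)\,\mathbf 1_{\{u_{ki}\ge-U\}}\le W_{ki}/m\le w\big(\max\{u_{ki},-U\}+2\Delta\big).$$

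If $(k,i)$ and $(k,j)$ are both accurate down to $-U$, then by (10)

$$u_{ki}\ge\max\{u_{kj},-U\}+5\Delta\quad\Longrightarrow\quad W_{kj}\le(1-\delta)W_{ki}.\tag{11}$$

**Lemma 2.**

*(a) For each $i$, with probability at least $1-3/S$, all pairs $(k,i)$ are accurate down to $-S^3$.*

*(b) For each $k$, with probability at least $1-3/S$, all pairs $(k,i)$ are accurate down to $0$.*

*(c) For each $k$, $\mathbb E\max_iW'_{ki}\le\varepsilon M$.*

*Proof.* Fix $i$ and condition on all $p_n$. Except with negligible probability, group $i$ has $(1+o(1))N/K$ signals and their non-leading atoms are all distinct. Replace the atoms occurring in the group by an orthonormal system within distance $\xi$. Except with negligible probability, this changes the relevant $u_{ki}$, $s_{kn}$ and $\tau_{kn}$ only by $\xi$, so we keep the notation.

Given $t=(\langle g_j,\phi_i\rangle)_j$, the score vectors of different signals in the group are now independent. For a signal with leading coefficient $c_1$ the scores are distributed as $h\big(c_1t_j+\sqrt{1-c_1^2}\,Z_j\big)$, with independent standard normal $Z_j$.

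*One score.* Let $q(u,v,x)$ be the probability that such a score is at least $x$, when $h(t_j)=u$ and $T^2(1-c_1^2)/2=v$. It increases with $u$. Expanding the square shows that it converges to $\mathbb P(u-v+\sqrt{2v}Z\ge x)$. Moreover,

$$q(u,v,x)\le2(1+e^{-x})\,\bar q(u,v),\qquad \bar q(u,v)=\min\{e^u,\ e^{u_+/2-v/4}\}.\tag{12}$$

Indeed, $q\le e^{u-x}$ follows from the Gaussian tail bound and the inequality $(z-c_1|t_j|)^2\ge(1-c_1^2)(z^2-t_j^2)$. For $u\ge0$ a Gaussian integral gives $\mathbb Ee^{\text{score}/2}\le\sqrt2\,e^{u/2-v/4}$. Markov's inequality and monotonicity in $u$ then give the other bound.

Let $\pi$ be the law of $v_n$ divided by $\mathbb P(v_n\le1)$. By (3), $\pi[0,x]\to x^\kappa$, and $\pi[0,x]/(1+x)^\kappa$ is uniformly bounded. Together with (12), this shows that $\int q(u,v,x)\,d\pi(v)\to w(u-x)$ locally uniformly. The same holds with the factor $c_1^2=1-2v/T^2$ inside the integral.

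*The threshold.* For a signal of the group put $X_k=(1+e^{-\tau_{kn}})\mathbf 1_{\{|\tau_{kn}|>\Delta/2\}}$ and $X=\max_kX_k$. If we do not condition on $t$, then for every $v$ the $K$ scores are independent copies of $h(Z)$. Each $\tau_{kn}$ is their $S$-th or $(S+1)$-st largest value, so $\mathbb P(X\ne0)\le e^{-cS}$ by Chernoff's bound.

By (4), $e^{-\tau_{kn}}\le1+\Gamma/S$, where $\Gamma$ is distributed as the $(S+1)$-st smallest of $K$ uniform points in $[0,K]$. Since $\mathbb E\Gamma^3\le CS^3$, Cauchy–Schwarz gives $\mathbb EX^{3/2}\le e^{-cS}$.

*Summing over the group.* Define

$$R_{ki}=\int\bar q(u_{ki},v)\,\mathbb E[X_k\mid t,v]\,d\pi(v).$$

By (5), the event $k\in J_n$ lies between the two events $s_{kn}\ge\tau_{kn}\pm\Delta/2$. Given $t$ and $v$, the variables $s_{kn}$ and $\tau_{kn}$ are independent. We use (12) when $|\tau_{kn}|>\Delta/2$, and then apply Bernstein's inequality to the sum over the group. As $m/\log K\to\infty$, except with negligible probability we have for all $k$

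$$
\begin{aligned}
W_{ki}/m&\le(1+o(1))\int q(u_{ki},v,-\Delta)\,d\pi+CR_{ki}+o(1),\\
W_{ki}/m&\ge(1-o(1))\int c_1^2\,q(u_{ki},v,\Delta)\,d\pi-CR_{ki}-o(1).
\end{aligned}\tag{13}
$$

The upper bound also holds for $W'_{ki}$, with the integral restricted to $v>\log S$.

*Part (a).* By (4), $\max_ku_{ki}\le2\log S$ with probability at least $1-1/S$. For $u\in[-S^3,2\log S]$ we have $\bar q(u,v)\le Sf(u)\min\{1,e^{S^3-v/4}\}$, and the $\pi$-integral of the last factor is at most $S^C$. Using $X_k\le X$ and Markov's inequality, we lose a further probability of $1/S$ and obtain

$$R_{ki}\le e^{-cS}f(\max\{u_{ki},-S^3\})\qquad\text{for all }k.$$

By the lower bound on $w'$ in (9), all errors in (13) are absorbed by replacing $\Delta$ with $2\Delta$.

*Parts (b) and (c).* The factor $\mathbb E[X_k\mid t,v]$ does not depend on $t_k$. So Minkowski's inequality, (4) and dominated convergence give

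$$\sum_i\mathbb ER_{ki}^{3/2}\le e^{-cS}\,S\int_{\mathbb R}\Big(\int_0^\infty\bar q(u,v)\,\kappa v^{\kappa-1}dv\Big)^{3/2}e^{-u}\,du+o(1).$$

The inner integral is at most $C\min\{e^u,e^{u/2}\}(1+|u|)^\kappa$, so the outer one is finite. Hence $\mathbb E\max_iR_{ki}\le e^{-cS}$.

Consider the groups for which one of the negligible events above occurs. By Cauchy–Schwarz, on average they account for $\xi K$ signals and for $\xi K$ pairs with $u_{ki}\ge0$. By symmetry they can be ignored for a given $k$. Since $\max_iu_{ki}\le2\log S$ with probability at least $1-1/S$, part (b) follows from (13) as before.

Finally, by (4), $\max_iu_{ki}$ is stochastically smaller than $\log S+E$, with $E$ standard exponential. By (12) and (13),

$$\limsup_{K\to\infty}\frac{\mathbb E\max_iW'_{ki}}m\le\int_{\log S}^\infty\mathbb P\big(\log S+E+1+\sqrt{2v}Z\ge v\big)\kappa v^{\kappa-1}dv+Ce^{-cS}.$$

The right side is $O((\log S)^{\kappa-1/2})$, which proves (c). □

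### C. A greedy matching

We now run an auxiliary process alongside the algorithm. Let $\mathcal A_0$ be the set of indices $i$ for which the event in Lemma 2(a) occurs. In step $k$, let $i_k$ maximise $u_{ki}$ over $i\in\mathcal A_{k-1}$.

- If $u_{ki_k}\ge-S^3+5\Delta$, the step is *active*. We obtain $\mathcal A_k$ by removing all $i$ with $u_{ki}\ge u_{ki_k}-5\Delta$, and we set $W_k^*=W_{ki_k}$.
- Otherwise, or if $\mathcal A_{k-1}$ is empty, we set $\mathcal A_k=\mathcal A_{k-1}$ and $W_k^*=0$.

Let $K'=\lfloor(1-4\varepsilon)K\rfloor$.

**Lemma 3.** *If $\Delta=\Delta(\varepsilon)$ is small enough, then $\mathbb E\sum_{k\le K'}W_k^*\ge(1-10\varepsilon)MK$.*

*Proof.* Put $\rho_{ki}=Se^{-u_{ki}}$ and $\bar\rho=Se^{S^3}$. For fixed $j$, the joint density of $j$ of the variables $\langle g_k,\phi_i\rangle$ equals the standard Gaussian density up to a factor $1+\xi$ on $[-\log K,\log K]^j$. The complement of this cube has probability $o(K^{-j})$.

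Therefore, if $|B|/K\to\beta$, the points $(\rho_{ki})_{i\in B}$ converge to a Poisson process of rate $\beta$ on $[0,\infty)$. The convergence includes all moments on bounded intervals and is uniform in $B$. We draw two conclusions.

First, let $|B|=\lceil\varepsilon K\rceil$ and $\rho_k(B)=\min\{\bar\rho,\min_{i\in B}\rho_{ki}\}$. These variables are independent for different $k$, and $\mathbb Ee^{\varepsilon\rho_k(B)/2}\le3$. So, except with probability $2^K3^Ke^{-2K}=o(1)$,

$$\sum_k\rho_k(B)\le4K/\varepsilon\qquad\text{for all such }B\text{ simultaneously}.\tag{14}$$

Second, let

$$H_k=\sum_{i:\ \rho_{ki}\le\bar\rho}\Big(\#\{j\ne i:\rho_{ki}\le\rho_{kj}\le e^{5\Delta}\rho_{ki}\}-\tfrac{\varepsilon^2}4\rho_{ki}\Big)_+ .$$

Then

$$\limsup_{K\to\infty}\mathbb EH_k\le\int_0^\infty\mathbb E\Big(\operatorname{Poisson}\big((e^{5\Delta}-1)x\big)-\tfrac{\varepsilon^2}4x\Big)_+dx .$$

This integral does not involve $S$. It tends to zero with $\Delta$, because its integrand decays exponentially once $e^{5\Delta}-1\le\varepsilon^2/8$. We fix $\Delta$ so that the integral is less than $\varepsilon^2$.

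With probability at least $1-3\varepsilon$ we now have $\mathcal G$, (14), $\sum_kH_k\le\varepsilon K$ and $|\mathcal A_0|\ge(1-\varepsilon)K$. Assume that all of these hold.

Suppose $|\mathcal A_{k-1}|\ge\varepsilon K$ for some $k\le K'$, and choose $B\subset\mathcal A_{k-1}$ as in (14). Every step $j\le k$ removes at most $1+\varepsilon^2\rho_j(B)/4+H_j$ indices. So the first $k$ steps remove at most $k+2\varepsilon K$ indices, and $|\mathcal A_k|\ge\varepsilon K$.

By induction we may take $B\subset\mathcal A_{K'}$ in (14). Hence at least $(1-6\varepsilon)K$ steps $k\le K'$ have $\rho_{ki_k}\le4/\varepsilon^2$. In each of them

$$W_k^*\ge m\,w\big(\log S-\log(4/\varepsilon^2)-2\Delta\big)\ge(1-\varepsilon)M ,$$

which proves the lemma. □

### D. Groups that have not been removed stay intact

We do not claim that the algorithm follows the matching. We only show that it removes at least as much energy. Let $\lambda_k=\|E_k\|$, so that $\lambda_k^2=\sum_n(x^+_{kn})^2$.

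**Lemma 4.** $\mathbb E\sum_k\lambda_k^2\ge(1-11\varepsilon)MK$.

*Proof.* For a set of indices $\mathcal A$ define the seminorm

$$|a|_{\mathcal A}=\max\{\|P(\Phi_B)a\|:B\subset\mathcal A,\ |B|\le L\}.$$

Let $\mathcal A$ be the current set of the matching. The error of signal $n$ is

$$e_n=\|a_n\|\quad\text{if }i(n)\in\mathcal A,\qquad e_n=|a_n|_{\mathcal A}\quad\text{otherwise}.$$

Removing indices from $\mathcal A$ never increases an error. Let $\mathcal E_k=\sum_ne_n^2$ after $k$ steps of both processes, so $\mathcal E_0=0$.

*One step.* Let $k$ be regular, and put $\eta_k^2=1+\sum_{n\in U_k}e_n^2$, evaluated before step $k$. Restricting (7) to the columns of group $i_k$ shows

$$\lambda_k\ge\sqrt{W_k^*}-C\eta_k .\tag{15}$$

Let $U'=\{n\in U_k:i(n)\in\mathcal A_k\}$. Let $\Lambda$ have columns $\ell_n$ for $n\in U'$ and zero columns for $n\in U_k\setminus U'$. Then $\|\Lambda\|^2\le(1+\xi)\max_{i\in\mathcal A_k}W_{ki}$. In an active step we bound this by (11) and (15). In an inactive step it is at most $2\zeta m$, where $\zeta=w(-S^3+7\Delta)\le e^{-S^3/2}$. In both cases

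$$\|\Lambda\|\le(1-\delta/3)\lambda_k+C\eta_k+\sqrt{2\zeta m}.\tag{16}$$

Choose $B$ attaining $|\psi_k^+|_{\mathcal A_k}$. Let $P$ be the projection onto the span of the atoms indexed by $B\cup\{i(n):n\in U'\}$. These are at most $2L$ almost orthonormal atoms, so $\|Pa\|\le2|a|_{\mathcal A_k}$ for all $a$. Also, $P\ell_n$ is negligible for $n\in U_k\setminus U'$.

Let $D$ be the coordinate projection onto $U'$. Then (7) gives

$$\|PE_k-\Lambda\|\le C\eta_k,\qquad\|E_kD-\Lambda\|\le C\eta_k,\qquad\Lambda=P\Lambda D .$$

Let $b$ be the right singular vector, so that $\lambda_k\psi_k^+=E_kb$ and $\lambda_kb=E_k^\top\psi_k^+$. Applying $P$ to the first equation and $D$ to the second, we get

$$\lambda_k\|P\psi_k^+\|\le\|\Lambda\|\,\|Db\|+C\eta_k,\qquad\lambda_k\|Db\|\le\|\Lambda\|\,\|P\psi_k^+\|+C\eta_k .$$

Adding these and inserting (16) yields

$$\lambda_k\big(|\psi_k^+|_{\mathcal A_k}+\|Db\|\big)\le C\delta^{-1}\big(\eta_k+\sqrt{\zeta m}\big).$$

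The update adds $\lambda_kb_n\psi_k^+$ to $a_n$. It therefore increases $e_n$ by at most $\lambda_k|b_n|$ for $n\in U'$, and by at most $\lambda_k|b_n|\,|\psi_k^+|_{\mathcal A_k}$ for the other $n\in U_k$. Thus

$$\mathcal E_k\le\mathcal E_{k-1}+C\delta^{-2}(\eta_k^2+\zeta m).\tag{17}$$

An irregular step increases the total error by at most $9|U_k|$.

*All steps.* Condition on the signals and on the unordered set $\{g_1,\dots,g_K\}$. This determines $\mathcal G$, $\mathcal A_0$ and the signals assigned to each vector, while the order of the vectors is uniformly random. Given the first $k-1$ vectors, the next one is uniform among the remaining $K-k+1$. Every signal is assigned to $S$ vectors, so for $k\le K'$

$$\mathbb E\eta_k^2\le1+\frac S{4\varepsilon K}\,\mathbb E\mathcal E_{k-1}.$$

Iterating (17), and using Lemma 1 for the irregular steps, we obtain

$$\max_{k\le K'}\mathbb E\mathcal E_k\le e^{CS/\delta^2}\,C\delta^{-2}(1+\zeta m)K\le e^{-S^2}mK .$$

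Here we used $\delta^{-2}=(\log S)^4$, $\zeta\le e^{-S^3/2}$ and $m\to\infty$. By (15), and since $W_k^*\le|U_k|$ for irregular $k$,

$$\mathbb E\sum_{k\le K'}\big(\sqrt{W_k^*}-\lambda_k\big)_+^2\le e^{-S}mK .$$

Lemma 3 and the triangle inequality complete the proof. □

### E. From energy to atoms

Two rows of an orthogonal matrix cannot overlap in exactly one position. Hence an orthogonal matrix whose support graph has no 4-cycles is a signed permutation. We need a stable version of this classical observation that also applies to overcomplete dictionaries.

**Lemma 5.** *Consider a bipartite graph between the $K$ unit vectors $\psi_k^+$ and a set $I$ of generating indices. Assume that it has polylog degrees and no cycles of length 4 or 6. Suppose that for all $i\in I$*

$$\phi_i=\sum_{k\sim i}\beta_{ki}\psi_k^++\tilde r_i,\qquad\sum_{k\sim i}\beta_{ki}^2\le1 .$$

*Put $\gamma=1-|I|/K+\big(\sum_i\|\tilde r_i\|^2/K\big)^{1/2}$. Then*

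$$\frac1K\sum_{i\in I}\max_k\langle\phi_i,\psi_k^+\rangle^2\ge1-13\sqrt\gamma-\xi .$$

*Proof.* We may assume $\gamma\le1$. For a fixed $k$ or $i$, each calculation below involves polylog many generating atoms. We treat these as orthonormal, which causes a total error of $\xi K$.

For $k\sim i$ put $\alpha_{ki}=\langle\psi_k^+,\phi_i\rangle$, and write

$$\psi_k^+=\sum_{i\sim k}\alpha_{ki}\phi_i+z_k,\qquad\|z_k\|^2=1-\sum_{i\sim k}\alpha_{ki}^2 .$$

Taking the inner product of the hypothesis with $\phi_i$ and summing gives $\sum\alpha_{ki}\beta_{ki}\ge(1-\gamma)K$. Both $\sum\alpha_{ki}^2$ and $\sum\beta_{ki}^2$ are at most $K$. Therefore

$$\sum(\alpha_{ki}-\beta_{ki})^2\le2\gamma K,\qquad\sum\beta_{ki}^2\ge(1-2\gamma)K,\qquad\sum_k\|z_k\|^2\le2\gamma K.\tag{18}$$

Define $f_i=\sum_{k\sim i}\beta_{ki}\sum_{j\sim k,\,j\ne i}\alpha_{kj}\phi_j$. Since there are no 4-cycles,

$$\|f_i\|^2=\sum_{k\sim i}\beta_{ki}^2\big(1-\|z_k\|^2-\alpha_{ki}^2\big)\le1 .\tag{19}$$

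Taking the inner product of the hypothesis with $f_i$ gives

$$\|f_i\|^2=-\sum_{k\sim i}\beta_{ki}\langle z_k,f_i\rangle-\langle\tilde r_i,f_i\rangle .$$

Fix $k$. The $k$-th term of $f_i$ is orthogonal to $z_k$. Once this term is dropped, the vectors $f_i$ with $i\sim k$ involve disjoint sets of atoms, because there are no 4- or 6-cycles. Bessel's inequality gives $\sum_{i\sim k}\langle z_k,f_i\rangle^2\le\|z_k\|^2$. By Cauchy–Schwarz and (18), it follows that $\sum_i\|f_i\|^2\le(\sqrt{2\gamma}+\gamma)K$.

From $\beta_{ki}^2\le2\alpha_{ki}^2+2(\alpha_{ki}-\beta_{ki})^2$ and (18) we also get $\sum\beta_{ki}^2\|z_k\|^2\le8\gamma K$. Summing (19) now shows

$$\sum_{i\in I}\max_{k\sim i}\alpha_{ki}^2\ge\sum\beta_{ki}^2\alpha_{ki}^2\ge(1-11\gamma-\sqrt{2\gamma})K ,$$

which proves the claim. □

*Proof of Theorem 1 for K-SVD.* For regular $k$, the matrix of those signals in $U_k$ that are not nearly pure has squared norm at most $3\max_iW'_{ki}+8$. By the inequality in (8), Lemma 1 and Lemma 2(c), such signals contribute at most $13\varepsilon MK$ to $\mathbb E\sum_k\lambda_k^2$.

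By Lemma 4, the nearly pure signals therefore contribute at least $(1-24\varepsilon)MK$. On average there are $(1+o(1))MK$ of them, so the identity in (8) gives

$$\mathbb E\sum_{n\text{ nearly pure}}\|r_n\|^2\le25\varepsilon MK .$$

From each group $i$ choose a nearly pure signal $n(i)$ uniformly at random, independently of the $g_k$. Join $k$ to $i$ if $k\in J_{n(i)}$. Since $y_{n(i)}=\pm\phi_i+o(1)$, the identity in (8) provides a representation as in Lemma 5 with $\mathbb E\sum_i\|\tilde r_i\|^2\le27\varepsilon K$.

The signals $y_{n(i)}$ have pairwise inner products $o(1)$. By (6) and the independence of the $g_k$, any $j$ prescribed edges are all present with probability at most $K^{-j+o(1)}$. So the expected number of 4- and 6-cycles is $K^{o(1)}$.

Delete every $i$ that lies on such a cycle or is adjacent to an irregular $k$. On average this deletes $o(K)$ indices. Lemma 5 and Jensen's inequality give

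$$\limsup_{K\to\infty}\ \mathbb E\,\frac1K\sum_i\Big(1-\max_k\langle\phi_i,\psi_k^+\rangle^2\Big)\le13(27\varepsilon)^{1/4}\le30\varepsilon^{1/4}.$$

Every atom that is not found contributes at least $\theta$ to the sum. It remains to choose $\varepsilon$ with $30\varepsilon^{1/4}\le\theta^2$. □

## IV. Comparison of sequential and parallel updates

*Proof of Theorem 1 for the parallel variant.* Now (7) holds with $a_n=0$. Let $i^*_k$ maximise $u_{ki}$ over all $i$. In the Poisson limit from the proof of Lemma 3, the two largest values $u_{ki}$ differ by at least $5\Delta$ with probability $e^{-5\Delta}\ge1-\varepsilon$. The largest is below $1$ with probability $e^{-S/e}$.

Combine this with Lemma 1, Lemma 2(b) and (11). With probability at least $1-2\varepsilon$, the index $k$ is regular, $W_{ki_k^*}\ge w(0)\,m$, and $W_{kj}\le(1-\delta)W_{ki_k^*}$ for all $j\neq i_k^*$.

Up to $\xi$, the matrix $(\ell_n)_{n\in U_k}$ has singular values $\sqrt{W_{ki}}$ with left singular vectors $\phi_i$. Its leading gap tends to infinity, while $\|\Xi_k\|\le2$. Hence $\psi_k^+=\pm\phi_{i_k^*}+o(1)$.

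The indices $i_k^*$ are independent and identically distributed. By concavity, they take on average at most $K(1-(1-1/K)^K)$ distinct values. Each remaining atom finds at most one generating atom. So $\limsup\mathbb EF_\theta\le1-1/e+2\varepsilon$, and $2\varepsilon\le\theta$. □

The parallel variant thus behaves like the independent runs in [12], where each atom moves to the generating atom with the largest initial correlation. Using a random direction to single out one component in this way is also familiar from tensor decomposition [13].

The coefficient update in (1) adds a memory. A group that has been explained no longer attracts later atoms, and coupon collecting is replaced by greedy matching. Such matchings are well understood in sparse random graphs [14], and a related greedy selection governs gradient training of overparametrised shallow networks [15]. The main additional difficulty here is that an early singular vector may be a mixture of atoms and may corrupt later steps. Lemma 4 confines this damage, and Lemma 5 makes it unnecessary to identify the outcome of any individual step.

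## V. Discussion

We have shown that, for incoherent dictionaries, noiseless signals satisfying (3) and a large constant sparsity level, one iteration of K-SVD of the exact size asymptotically finds almost all atoms from a random start. The sparse approximation algorithm enters only through Lemma 1. For this iteration Thresholding therefore has the same guarantee as OMP, which extends the message of [2] to complete mismatch.

The result has clear limits. We have not made $S_0$ explicit, and the proof says nothing about dictionaries of moderate size. It relies on the nearly pure signals provided by (3), although these form a vanishing fraction of the data. So it covers neither noise nor a fixed coefficient sequence, both of which occur in the last experiment of [2]. It also does not describe later iterations. In particular, exact recovery of all atoms and the advantage of Thresholding over OMP observed in [2] are not proved here.
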